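# Beyond Double Robustness for Dose-Response Curves When the Positivity Condition Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A violation of positivity is usually regarded as a loss of information. We show that under additive confounding it can be a gain. Suppose that a continuous treatment depends on the confounders through a scalar index, by an unknown mechanism that is increasing and $k$ times differentiable in that index. A pilot estimate of the index has small uniform error $\delta$. The confounding function need only be bounded, with mean absolute value at most $\tau$. Assume that nearby doses overlap, but that low-index units never receive the highest doses and high-index units never receive the lowest. Given coarse knowledge of this geometry, we estimate a $\beta$-Hölder dose-response curve uniformly at the rate
$$(\log n/n)^{\beta/(2\beta+1)}+\tau\delta^k .$$
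This rate is minimax over classes containing a neighborhood of a uniform-noise model. With Gaussian noise, where positivity holds, the second term of the minimax rate is the doubly robust product $\tau\delta$. Consequently, in the model $T=f(\boldsymbol S)+E$ with regular covariate and index distributions and $f$ Hölder of any order, bounded noise with a smooth positive density permits the one-dimensional rate in every covariate dimension, while Gaussian noise does not. The upper bound tolerates unmeasured confounders within the index error $\delta$. We also obtain valid bootstrap bands when the first term of the rate dominates.

**Keywords:** Causal inference; dose-response curve; positivity; higher-order orthogonality; minimax rate.

## 1 Introduction

The effect of a continuous treatment $T$ on an outcome $Y$ is summarized by the dose-response curve $m(t)=\mathbb E[Y(t)]$, where $Y(t)$ is the potential outcome at dose $t$. Most methods that adjust for covariates $\boldsymbol S\in\mathbb R^d$ start from the following requirement.

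**Assumption A0** (Positivity). Over the doses of interest, the conditional density $p(t|\boldsymbol s)$ is bounded away from zero uniformly in $\boldsymbol s$.

Zhang, Chen, and Giessing (2024) showed how to recover $m$ without A0. Their leading example is the additive confounding model
$$Y=m(T)+\eta(\boldsymbol S)+\epsilon,\qquad T=f(\boldsymbol S)+E,\tag{1}$$
with bounded treatment noise $E$ independent of $\boldsymbol S$. Their estimator smooths over the covariates, so it needs $\eta$ to be smooth and all confounders to be observed. Among their open directions are the curse of dimensionality and sensitivity to unmeasured confounding. Doubly robust methods help only in part, because their bias is a product of two nuisance errors, each of which may decay very slowly.

We show that the violation of positivity itself provides a way past this product. Our contributions are organized as follows.

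1. **Methodology:** In a single-index model containing (1), described in Section 2, we balance local polynomial weights across $k$ strata of a pilot index. The resulting estimator fits neither $\eta$ nor the treatment density; see Section 3.
2. **Minimax Theory:** When positivity fails at both ends of the dose range and nearby doses overlap, the confounding error is $O(\tau\delta^k)$. This order is sharp, and it deteriorates to $\tau\delta$ under Gaussian noise; see Sections 4.1 and 4.2.
3. **Dimensionality:** In model (1) with regular designs, a Hölder $f$, and a merely bounded $\eta$, smooth bounded noise gives the one-dimensional rate for every $d$. Under Gaussian noise, the best exponent tends to zero as $d$ grows; see Section 4.3.
4. **Inference:** A multiplier bootstrap gives simultaneous bands when $\tau\delta^k$ is at most of the order of the one-dimensional rate; see Section 4.4.

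### 1.1 Other Related Work

Under positivity, Kennedy et al. (2017) developed doubly robust estimation of $m$, and Bonvini and Kennedy (2022) improved its rate using smoothness in the covariates. Without positivity, Zhang and Chen (2025) constructed doubly robust estimators under additive confounding. The December 2026 revision of Zhang et al. (2024) reports a one-dimensional rate, still by smoothing over the covariates. Verdinelli and Wasserman (2026) drop additivity and obtain bounds on $m$.

The closest results are those of Mackey et al. (2018) and Jin et al. (2025) for a *linear* treatment effect. They obtain higher-order robustness under non-Gaussian noise and establish a barrier under Gaussian noise. The estimator of Jin et al. reaches arbitrary order through nonzero cumulants of an independent additive noise. We treat an entire nonparametric curve and allow the noise to enter nonadditively. Our pilot error is measured in the uniform norm, which is stronger than their $L^s$ norms. Bonhomme et al. (2024), extending Waterman and Lindsay (1996), orthogonalize to any order when the form of the likelihood is known. Here it is unknown.

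Several ingredients have earlier sources. Stratification on a propensity index follows Imai and van Dyk (2004), and adding up local increments of $m$ follows Zhang et al. (2024). Eckles et al. (2020) balance a latent variable with weights computed from a known noise law. The vectors $\boldsymbol c_j$ below resemble the bridge functions of Miao et al. (2018). Treating the pilot as a black box, and randomizing the nuisance functions in lower bounds, follows Balakrishnan et al. (2023).

### 1.2 Notation

We observe $n$ i.i.d. copies of $(Y,T,\boldsymbol S)$. The symbols $\mathrm P$ and $\mathbb P_n$ denote population and sample averages. The doses of interest form an interval $\mathcal T'=[t_0,t_N]$, and $\|\cdot\|_\infty$ is the supremum norm on it. For $\beta>0$, put
$$q=\lceil\beta\rceil-1,\qquad \ell_n=\frac{\log n}{n},\qquad h_n=\ell_n^{1/(2\beta+1)},\qquad R_n=h_n^\beta=\sqrt{\ell_n/h_n}.$$
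Thus $R_n$ is the optimal uniform rate in a randomized experiment (Stone, 1982).

## 2 Basic Setup

Let $\boldsymbol W=(\boldsymbol S,U)$ collect all confounders, where $U$ is unobserved and may be absent. Fix an integer $k\ge1$ and constants $L\ge 1$ and $a>0$. The quantities $\delta,\tau\in[0,1]$ may depend on $n$.

**Assumption A1** (Additive confounding). We have $\mathbb E[Y(t)|\boldsymbol W,E]=m(t)+\eta(\boldsymbol W)$ and $Y=m(T)+\eta(\boldsymbol W)+\epsilon$, where
$$\mathbb E\eta=0,\quad |\eta|\le1,\quad \mathbb E|\eta|\le\tau,\quad \mathbb E[\epsilon|\boldsymbol W,E]=0,\quad \mathbb E[e^{|\epsilon|/L}|\boldsymbol W,E]\le2 .$$
On $\mathcal T'$, the derivatives of $m$ up to order $q$ are bounded by $L$, and $m^{(q)}$ is $(\beta-q)$-Hölder with constant $L$.

**Assumption A2** (Index model).

(a) $T=G(V,E)$, where $V=f(\boldsymbol W)\in[0,1]$ and $E$ is independent of $\boldsymbol W$. Each $G(\cdot,e)$ is $C^k$, with $\partial_vG\ge1/L$ and $|\partial_v^iG|\le L$ for $1\le i\le k$.

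(b) Every interval $J\subset[0,1]$ satisfies $\mathrm P(V\in J)\ge|J|/L$ and $\mathrm P(V\in2J)\le L\,\mathrm P(V\in J)$, where $2J$ is the concentric interval of twice the length.

(c) A given pilot $\widehat V=\widehat f(\boldsymbol S)\in[0,1]$ satisfies $|\widehat V-V|\le\delta$ almost surely.

The functions $G$ and $f$ and the law of $E$ are unknown. The pilot may be trained on a separate sample, and $\delta$ covers both its estimation error and the influence of $U$. Write $T_v=G(v,E)$.

**Assumption A3** (Local overlap). There are intervals $I_l=[t_{l-1},t_l]$ with $t_0<\dots<t_N$, and points $v_l\in[a,1-a]$, with the following property. For $|v-v_l|\le a$, the law of $T_v$ has a density $p(t|v)\ge1/L$ on $I_l$, which is $C^k$ in $v$ with $|\partial_v^ip|\le L$ for $0\le i\le k$. In addition, $\mathrm P(t_0+a\le T_v\le t_N-a)\ge1/L$ for all $v\in[0,1]$.

**Assumption A4** (Violation of positivity). For some $v_*\in(0,1)$, we have $t_0+a\le T_{v_*}\le t_N-a$ almost surely.

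By monotonicity, A4 says that units with $V\le v_*$ never receive doses above $t_N-a$, and units with $V\ge v_*$ never receive doses below $t_0+a$. Nothing is assumed about how the density behaves at the edge of its support.

We call $k,\beta,L,a,(t_l),(v_l),v_*$ the *class constants*. They and the bound $\delta$ are treated as known.

**Proposition 1** (Bounded additive noise). *Let $T_v=A+Bv+E$ with $B>0$. Suppose that $E$ is supported on a bounded interval and has a density that is positive and $C^k$ in its interior. Then every compact subset of the interior of the support of $T$ lies in an interval $\mathcal T'$ for which A2(a), A3, and A4 hold with suitable class constants.*

Appendix A contains the proof. Uniform, truncated normal, and beta noise qualify for every $k$. So does the running example of Zhang et al. (2024), $T=\sin(\pi S)+E$ with $S$ and $E$ uniform, whose index has an arcsine law and satisfies A2(b).

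**Remark 1.** Given a bounded pilot $\widehat\eta(\boldsymbol S)$, one may replace $Y$ by $Y-\widehat\eta(\boldsymbol S)$ and add back $\mathbb P_n\widehat\eta$ at the end. Then $\tau$ is of the order of the $L^1$ error of $\widehat\eta$, so that $\tau\delta$ is the doubly robust product.

## 3 Methodology

### 3.1 Three Guiding Observations

Put $Z=Y-m(T)$. For a function $\psi$ of the dose, write $\bar\psi(v)=\mathbb E\,\psi(T_v)$.

1. *Confounding acts through a function of one variable.* For bounded $\psi$ and any bounded function $D$ of $\boldsymbol S$,
$$\mathrm P[D\,\psi(T)Z]=\mathrm P[D\,\bar\psi(V)\,\eta(\boldsymbol W)].\tag{2}$$
If $\bar\psi$ is small, then so is the bias, however irregular $\eta$ may be.

2. *One can make $\bar\psi$ small without knowing $G$ or $V$.* Suppose that $\psi(T)$ has mean zero in $k$ nearby, separated strata of $\widehat V$ of width of order $\delta$. Then $\bar\psi$ has $k$ nearby zeros. By Rolle's theorem, it is $O(\delta^k)$ around them.

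3. *Balancing is cheap when positivity fails.* To balance a kernel weight, we must add other functions of $T$, and these bring the unknown $m$ into the estimating equation. For units that cannot reach the top of $\mathcal T'$, the $i$-th derivative in $v$ of the mean of $e^{\lambda T_v}$ is about $\lambda^i$ times that mean, even after truncation to $\mathcal T'$. Exponentials of total weight $O(1/\lambda)$ can therefore cancel the derivatives of $\bar\psi$, and the equation for $m$ becomes a contraction.

### 3.2 Proposed Estimator

The tuning constants are a small $\rho\in(0,a/2]$ and large $\Lambda,\lambda\ge1$. They depend only on the class constants.

**Step 1 (Strata).** Let $b_0=\max\{4\delta,R_n^{1/k}\}$, and choose $b\in[b_0,2b_0]$ with $1/b$ an integer. Divide $[0,1]$ into bins of length $b$ with centers $x_j$, and let $D_j$ indicate that $\widehat V$ is in bin $j$. Put $s_j=1$ if $x_j\le v_*$ and $s_j=-1$ otherwise. The *companions* of $j$ are $j(i)=j+2is_j$ for $0\le i<k$, so they include $j$ itself. Let $\boldsymbol D_j=(D_{j(i)})_{0\le i<k}$.

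**Step 2 (Balancing).** Fix a smooth function $0\le\chi\le1$ that vanishes outside $\mathcal T'$ and equals one on $[t_0+a,t_N-a]$. Let $\boldsymbol\phi_j$ have coordinates
$$\phi_{j,0}(t)=\chi(t),\qquad \phi_{j,r}(t)=\chi(t)\exp(s_j\lambda\Lambda^rt),\quad 1\le r<k .$$
Inside $\mathrm P$ and $\mathbb P_n$, functions of the dose are evaluated at $T$. Define
$$\widehat{\boldsymbol M}_j=\mathbb P_n[\boldsymbol D_j\boldsymbol\phi_j^T],\qquad \widehat{\boldsymbol\alpha}_j(\psi)=\widehat{\boldsymbol M}_j^{-1}\mathbb P_n[\boldsymbol D_j\psi].$$
By construction,
$$\mathbb P_n\big[\boldsymbol D_j\{\psi-\widehat{\boldsymbol\alpha}_j(\psi)^T\boldsymbol\phi_j\}\big]=\boldsymbol 0.\tag{3}$$

**Step 3 (Localized fits).** Let $\mathcal J_l=\{j:|x_j-v_l|\le\rho\}$ and $A_l=\sum_{j\in\mathcal J_l}D_j$. Partition $I_l$ into cells of length between $h/2$ and $h$. For a cell $Q$ with left endpoint $t_Q$, put
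$$\boldsymbol u_Q(x)=\mathbb 1_Q(x)\big(((x-t_Q)/h)^i\big)_{0\le i\le q},\qquad \widehat{\boldsymbol\Sigma}_Q=h^{-1}\mathbb P_n[A_l\boldsymbol u_Q\boldsymbol u_Q^T].$$
The least squares weight at $t\in Q$ is $\widehat w_{l,t}(x)=h^{-1}\boldsymbol u_Q(t)^T\widehat{\boldsymbol\Sigma}_Q^{-1}\boldsymbol u_Q(x)$. Given a trial curve $g$ on $\mathcal T'$, the corrected fit is
$$\widehat m_l(t;g)=\sum_{j\in\mathcal J_l}\mathbb P_n\Big[D_j\big\{\widehat w_{l,t}\,Y-\widehat{\boldsymbol\alpha}_j(\widehat w_{l,t})^T\boldsymbol\phi_j\,(Y-g)\big\}\Big].\tag{4}$$

**Step 4 (Adding increments).** Take $h=h_n$. Write $\Delta_l(t;g)=\widehat m_l(t;g)-\widehat m_l(t_{l-1};g)$ and
$$(\Phi g)(t)=\sum_{l'<l}\Delta_{l'}(t_{l'};g)+\Delta_l(t;g),\qquad t\in I_l .$$
Solve $\widehat g=\Phi\widehat g$, which is a finite linear system. Our estimator is
$$\widehat m=\widehat g+\mathcal L(\widehat g),\qquad \mathcal L(g)=\sum_{j=1}^{1/b}\mathbb P_n\big[D_j\,\widehat{\boldsymbol\alpha}_j(1)^T\boldsymbol\phi_j\,(Y-g)\big].\tag{5}$$
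We set $\widehat m=0$ if any of these linear systems is singular.

### 3.3 Bootstrap Inference

Repeat Step 3 with $\hbar=h_n/\log^3n$ in place of $h$. Set $\widetilde m(t)=\widehat m_l(t;\widehat m)$, where $l$ is the first index with $t\in I_l$. Define
$$\widehat{\boldsymbol c}_j=\widehat{\boldsymbol M}_j^{-T}\mathbb P_n[D_j\boldsymbol\phi_j(Y-\widehat m)],\qquad \widehat\Xi_l=\sum_{j\in\mathcal J_l}\big\{D_j(Y-\widehat m(T))-\widehat{\boldsymbol c}_j^T\boldsymbol D_j\big\}.$$
Draw independent standard normal multipliers $e_1,\dots,e_n$. Let $z^*_{1-\alpha}$ be the conditional $1-\alpha$ quantile of
$$\sup_{t\in\mathcal T'}\Big|\frac1n\sum_{i=1}^ne_i\,\widehat w_{l,t}(T_i)\,\widehat\Xi_{l,i}\Big|,$$
where the weights use $\hbar$. The confidence band is $\widetilde m(t)\pm z^*_{1-\alpha}$.

## 4 Asymptotic Theory

### 4.1 Uniform Rate of Convergence

**Theorem 1** (Upper bound). *There are $\rho,\Lambda,\lambda,C,n_0$, and $\delta_0>0$, depending only on the class constants, such that the following holds. Under A1–A4, if $\delta\le\delta_0$ and $n\ge n_0$, then with probability at least $1-1/n$,*
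$$\|\widehat m-m\|_\infty\le C\,(R_n+\tau\delta^k).$$
*Assumption A4 is not needed when $k=1$.*

Appendix B contains the proof. If the assumptions hold for every $k$, then any polynomial rate for the pilot yields the randomized-experiment rate, with no estimate of $\eta$. For $\beta>1$, Markov's inequality for polynomials then shows that the cellwise derivative of $\widehat m$ estimates $\theta=m'$ at the rate $R_n/h_n$.

**Remark 2** (Unmeasured confounding). Let $n\to\infty$ with $\delta\le\delta_0$ fixed. Two models in the class with the same pilot and the same observed distribution must have curves within $2C\tau\delta^k$ of each other. Hidden confounding of the index therefore affects identification only at order $k$.

### 4.2 Minimax Lower Bounds

**Theorem 2** (Lower bounds). *Let $d\ge2$ and $\delta\le1/4$, and let $L$ be sufficiently large in terms of the other class constants. There is $c>0$, independent of $n,\delta,\tau$, such that the following holds for all large $n$ and every estimator $\check m$.*

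*(a) Suppose that, for some $\omega>0$, the mechanism $T_v=v+E$ with $E\sim\mathrm{Uniform}[0,\omega]$ satisfies A3 and A4. Then some model satisfying A1–A4, with $U$ absent, has*
$$\mathrm P\big\{\|\check m-m\|_\infty\ge c\,(R_n+\tau\delta^k)\big\}\ge1/4 .$$

*(b) For every $k$, some model satisfying A0–A3, with $U$ absent, $T=V+E$, and $E\sim\mathcal N(0,1)$, has*
$$\mathrm P\big\{\|\check m-m\|_\infty\ge c\,(R_n+\tau\delta)\big\}\ge1/4 .$$

Appendix C contains the proof. For small $\delta$, Theorem 1 matches (a), and Theorem 1 with $k=1$ matches (b). Replacing the violation A4 by positivity A0 thus changes the minimax rate from $R_n+\tau\delta^k$ to $R_n+\tau\delta$.

### 4.3 The Curse of Dimensionality

**Corollary 1.** *Consider model (1) with $U$ absent, $\mathbb E(E)=0$, A1 with $\tau=1$, and $V=f(\boldsymbol S)\in[0,1]$ satisfying A2(b). No pilot is given. Let $\boldsymbol S\in[0,1]^d$ and $\gamma\in(0,1]$. Suppose that for all $\boldsymbol s,\boldsymbol s'$ in the support of $\boldsymbol S$ and all $0<r\le1$,*
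$$|f(\boldsymbol s)-f(\boldsymbol s')|\le L\|\boldsymbol s-\boldsymbol s'\|^\gamma,\qquad \mathrm P(\|\boldsymbol S-\boldsymbol s\|\le r)\ge r^d/L .$$

*(a) If $E$ and $\mathcal T'$ are as in Proposition 1 with $k\ge1+d/(2\gamma)$, then some estimator has uniform error $O_P(R_n)$, uniformly over these models.*

*(b) If $E\sim\mathcal N(0,1)$, $d\ge2$, and $L$ and $n$ are large, then every estimator has uniform error at least $c\,n^{-2\gamma/(d-1)}$ with probability at least $1/4$ in one of these models.*

Appendix D contains the proof. In (a), the only smoothness requirement that grows with $d$ concerns the univariate noise density.

### 4.4 Bootstrap Consistency

**Theorem 3** (Simultaneous coverage). *In the setting of Theorem 1, suppose also that $\mathrm{Var}(\epsilon|\boldsymbol W,E)\ge1/L$ and $\tau\delta^k=O(R_n)$. Then, for each $\alpha\in(0,1)$ and uniformly over the class,*
$$\mathrm P\big(\|\widetilde m-m\|_\infty\le z^*_{1-\alpha}\big)\to1-\alpha,\qquad z^*_{1-\alpha}=O_P(R_n\log^{3/2}n).$$

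Appendix E contains the proof.

## 5 Discussion

Under additive confounding and a scalar treatment index, a two-sided violation of positivity turns smoothness of the assignment mechanism into robustness of the same order.

The results have limits. They concern rates, and our constants grow quickly with $k$. We have not studied finite-sample behavior, and a normal noise truncated far in its tails should resemble the Gaussian case at realistic sample sizes. Also, Theorem 2(b) is a worst-case statement, and particular noise laws with full support may permit better rates.

Three questions remain open:

1. Can the class constants and the order $k$ be selected from the data?
2. What is the minimax rate when the pilot is accurate only in $L^2$?
3. Which gains survive a multivariate index or effect modification by the confounders?

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

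Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352.

Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Imai, K. and van Dyk, D. A. (2004). Causal inference with general treatment regimes. *Journal of the American Statistical Association*, 99:854–866.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Nonparametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society B*, 79:1229–1245.

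Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. arXiv:1711.00342.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Verdinelli, I. and Wasserman, L. (2026). Causal inference for continuous treatments without positivity. arXiv:2612.43861.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83:1–13.

Zhang, Y. and Chen, Y.-C. (2025). Doubly robust inference on causal derivative effects for continuous treatments. arXiv:2501.06969.

Zhang, Y., Chen, Y.-C., and Giessing, A. (2024). Nonparametric inference on dose-response curves without the positivity condition. arXiv:2405.09003 (revised December 2026), and talk at Sun Yat-Sen University, September 2024.

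## A Proof of Proposition 1

By an affine change of dose, take $T_v=v+E$ with $E$ supported on $[e_-,e_+]$. Assumption A2(a) is immediate. Let $t_0=e_-+\iota$ and $t_N=1+e_+-\iota$ for a small $\iota>0$.

Each $t\in\mathcal T'$ admits $v\in(0,1)$ with $t-v\in(e_-,e_+)$. This condition is open. Compactness therefore gives $I_l$, $v_l$, and $a$ such that $t-v$ stays in a compact subset of $(e_-,e_+)$ whenever $t\in I_l$ and $|v-v_l|\le a$. The density bounds in A3 follow.

For small $\iota$ and $a$, the event $e_-+\iota+a\le E\le e_+-\iota-a$ has positive probability and implies $t_0+a\le T_v\le t_N-a$ for all $v$. Finally, A4 holds with $v_*=1/2$ once $\iota+a\le1/2$. ∎

## B Proof of Theorem 1

Constants written $C_0$ depend on the class constants and $\chi$, but **not** on $\rho$ or $\lambda$. Constants written $C$ or hidden in $O(\cdot)$ may also depend on $\rho$ and $\lambda$. After fixing those two parameters, we make $b$ as small as needed by choosing $\delta_0$ and $n_0$.

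Let $\pi_j=\mathrm PD_j$ and $N_j=\{v\in[0,1]:|v-x_j|\le2kb\}$. Since $\delta\le b/4$,
$$\{|V-x_j|<b/4\}\subset\{D_j=1\}\subset\{|V-x_j|\le3b/4\}.$$
By A2(b), we have $\pi_j\ge b/(2L)$ and $C_0^{-1}\le\pi_{j(i)}/\pi_j\le C_0$. On every companion of $j$, the index $V$ lies in $N_j$.

### B.1 The Role of the Positivity Violation

**Lemma 1.** *There are $\Lambda$ and $\lambda_*$, depending only on the class constants and $\chi$, such that for $\lambda\ge\lambda_*$, every $j$, and every $F=\boldsymbol\alpha^T\bar{\boldsymbol\phi}_j$ with $\boldsymbol\alpha\in\mathbb R^k$,*
$$\sum_{r=0}^{k-1}|\alpha_r|\,\bar\phi_{j,r}(x_j)\le|F(x_j)|+\frac{C_0}{\lambda}\max_{0\le i<k}|F^{(i)}(x_j)| .$$

*Proof.* For $k=1$ the claim is trivial. Let $k\ge2$ and $v=x_j$. By the reflection $(t,v)\mapsto(-t,1-v)$, we may assume $v\le v_*$.

For $\mu\ge1$, put $B_\mu(v)=\mathbb E[\chi(T_v)e^{\mu T_v}]$. Assumption A3 gives $B_\mu(v)\ge e^{\mu(t_0+a)}/L$. By A4, $\chi(T_v)=1$ unless $T_v<t_0+a$. Hence
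$$\mathbb E\,e^{\mu T_v}\le B_\mu(v)+e^{\mu(t_0+a)}\le(1+L)B_\mu(v).\tag{6}$$
This is the only use of A4. For $1\le i<k$, the chain and product rules give
$$\big|\partial_v^i\{\chi(T_v)e^{\mu T_v}\}-(\mu\,\partial_vG)^i\chi(T_v)e^{\mu T_v}\big|\le C_0\,\mu^{i-1}e^{\mu T_v}.$$
For fixed $\mu$ these derivatives are bounded, so we may differentiate under the expectation. By (6),
$$L^{-k}-C_0/\mu\le\frac{B_\mu^{(i)}(v)}{\mu^iB_\mu(v)}\le L^k+C_0/\mu .$$
Also $\bar\chi\ge1/L$ and $|\bar\chi^{(i)}|\le C_0$. Thus, for large $\lambda_*$, any $\Lambda\ge1$, and $1\le i,r<k$,
$$\frac{\bar\phi_{j,r}^{(i)}(v)}{\bar\phi_{j,r}(v)}-\frac{\bar\chi^{(i)}(v)}{\bar\chi(v)}=\lambda^i\Lambda^{ir}u_{ir},\qquad u_{ir}\in[L^{-k}/2,\,2L^k].$$

Among permutations $\sigma$, the identity uniquely maximizes $\sum_i i\sigma(i)$. For a fixed large $\Lambda$, the diagonal term therefore dominates the determinant of $(\Lambda^{ir}u_{ir})_{1\le i,r<k}$. The inverse of this matrix then has norm at most $C_0$.

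Put $y_r=\alpha_r\bar\phi_{j,r}(v)$. Then $F(v)=\sum_{r\ge0}y_r$, and
$$\sum_{r\ge1}\Lambda^{ir}u_{ir}y_r=\lambda^{-i}\Big\{F^{(i)}(v)-F(v)\frac{\bar\chi^{(i)}(v)}{\bar\chi(v)}\Big\},\qquad 1\le i<k .$$
It follows that $\sum_{r\ge1}|y_r|\le(C_0/\lambda)\max_{i<k}|F^{(i)}(v)|$. Finally, $|y_0|\le|F(v)|+\sum_{r\ge1}|y_r|$. ∎

### B.2 Population Balancing

Define the population counterparts
$$\boldsymbol M_j=\mathrm P[\boldsymbol D_j\boldsymbol\phi_j^T],\qquad \boldsymbol\alpha_j(\psi)=\boldsymbol M_j^{-1}\mathrm P[\boldsymbol D_j\psi],\qquad \boldsymbol c_j=\boldsymbol M_j^{-T}\mathrm P[D_j\boldsymbol\phi_jZ].$$
Put $\psi_j=\psi-\boldsymbol\alpha_j(\psi)^T\boldsymbol\phi_j$ and $\|F\|_{(j)}=\max_{0\le i\le k}\sup_{N_j}|F^{(i)}|$.

**Lemma 2.** *For small $b$, the matrix $\boldsymbol M_j$ is invertible, $\|\boldsymbol M_j^{-1}\|\le Cb^{1-k}/\pi_j$, and $|\boldsymbol c_j|\le C$. If $\psi$ is bounded and $\bar\psi\in C^k(N_j)$, then*
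$$|\boldsymbol\alpha_j(\psi)|\le C\|\bar\psi\|_{(j)},\qquad \sup_{N_j}|\bar\psi_j|\le Cb^k\|\bar\psi\|_{(j)},\tag{7}$$
$$\sum_r|\alpha_{j,r}(\psi)|\,\mathrm P[D_j\phi_{j,r}]\le\pi_j\Big\{|\bar\psi(x_j)|+\Big(\frac{C_0}\lambda+Cb\Big)\|\bar\psi\|_{(j)}\Big\}.\tag{8}$$

*Proof.* Write $\langle F\rangle_i=\mathbb E[F(V)|D_{j(i)}=1]$. We first show that every $F\in C^k(N_j)$ satisfies
$$\sup_{N_j}|F|+\max_{r<k}b^r|F^{(r)}(x_j)|\le C_0\Big(\max_{i<k}|\langle F\rangle_i|+b^k\sup_{N_j}|F^{(k)}|\Big).\tag{9}$$
Let $y_0,\dots,y_{k-1}$ be independent, with $y_i$ distributed as $(V-x_j)/b$ given $D_{j(i)}=1$. By multilinearity,
$$\det(\mathbb E\,y_i^r)_{0\le i,r<k}=\mathbb E\prod_{i<i'}(y_{i'}-y_i).$$
The $y_i$ are bounded by $2k$, occur in a fixed order, and are at least $1/2$ apart. The matrix therefore has bounded entries and a determinant of modulus at least $2^{-k^2}$, so its inverse is bounded. Averaging the Taylor expansion of $F$ at $x_j$ over each companion and inverting gives (9).

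*The matrix.* Let $F=\boldsymbol\alpha^T\bar{\boldsymbol\phi}_j$, so that $(\boldsymbol M_j\boldsymbol\alpha)_i=\pi_{j(i)}\langle F\rangle_i$. We have $\bar\phi_{j,r}\ge1/C$ and $\|\bar\phi_{j,r}\|_{(j)}\le C$. Lemma 1 and (9) give
$$|\boldsymbol\alpha|\le Cb^{1-k}\max_i|\langle F\rangle_i|+Cb|\boldsymbol\alpha|.$$
For small $b$ the last term is absorbed. This proves invertibility and the bound on $\boldsymbol M_j^{-1}$.

*The vector $\boldsymbol c_j$.* Take $\boldsymbol\alpha=\boldsymbol M_j^{-1}\boldsymbol y$ for an arbitrary $\boldsymbol y\in\mathbb R^k$. Then (9) gives $\sup_{N_j}|F|\le C|\boldsymbol y|/\pi_j$. By (2), $|\boldsymbol c_j^T\boldsymbol y|=|\mathrm P[D_jF(V)\eta]|\le C|\boldsymbol y|$.

*The balanced weight.* Let $\boldsymbol\alpha=\boldsymbol\alpha_j(\psi)$ and $H=\|\bar\psi\|_{(j)}+|\boldsymbol\alpha|$. All $\langle\bar\psi_j\rangle_i$ vanish. Hence (9) gives $\sup_{N_j}|\bar\psi_j|\le Cb^kH$ and $|\bar\psi_j^{(i)}(x_j)|\le CbH$ for $i<k$. Applying Lemma 1 to $F=\bar\psi-\bar\psi_j$ yields
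$$\sum_r|\alpha_r|\bar\phi_{j,r}(x_j)\le|\bar\psi(x_j)|+\frac{C_0}\lambda\|\bar\psi\|_{(j)}+CbH .$$
For small $b$ this implies $H\le C\|\bar\psi\|_{(j)}$, which proves (7). Since $\mathrm P[D_j\phi_{j,r}]=\pi_j\{\bar\phi_{j,r}(x_j)+O(b)\}$, it also proves (8). ∎

### B.3 Sampling Error

Allow any $h\in[\hbar,h_n]$. Put $\sigma_h=\sqrt{\ell_n/h}$ and $\zeta_n=R_n^{1/(2k)}\log^{3/2}n$. Since $b^k\ge R_n$,
$$b^{1/2-k}\sigma_h\le\zeta_n\to0,\qquad b^{-k}\sigma_h\sqrt{\ell_n}=o(R_n),\qquad \sigma_h^2=o(R_n)=o(b).\tag{10}$$

Call $(\mathcal J,\psi)$ a *basic pair* in either of two cases:

- $\mathcal J=\mathcal J_l$, and $\psi$ is a coordinate of $\boldsymbol u_Q/h$ for a cell $Q$ of $I_l$;
- $\mathcal J$ consists of all strata, and $\psi=1$.

For such pairs and $j\in\mathcal J$, Assumption A3 gives $|\psi|\le1/h$, $\|\bar\psi\|_{(j)}\le L$, and $\mathbb E\psi^2(T_v)\le L/h$ on $N_j$. Define
$$\xi_j=D_jZ-\boldsymbol c_j^T\boldsymbol D_j,\qquad \Xi_{\mathcal J}=\sum_{j\in\mathcal J}\xi_j,\qquad \Gamma_{\mathcal J}(\psi)=\sum_{j\in\mathcal J}\mathbb P_n\big[D_j\{\psi-\widehat{\boldsymbol\alpha}_j(\psi)^T\boldsymbol\phi_j\}Z\big].$$

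**Lemma 3.** *For large $n$, with probability at least $1-1/n$, all basic pairs and all $j\in\mathcal J$ satisfy*
$$|\widehat{\boldsymbol\alpha}_j(\psi)-\boldsymbol\alpha_j(\psi)|\le C\zeta_n,\qquad |(\mathbb P_n-\mathrm P)[\psi\,\Xi_{\mathcal J}]|\le C\sigma_h,$$
$$\Gamma_{\mathcal J}(\psi)=(\mathbb P_n-\mathrm P)[\psi\,\Xi_{\mathcal J}]+O(R_n+\tau\delta^k).$$

*Proof.* By definition, $\mathrm P[\boldsymbol D_j\psi_j]=\boldsymbol 0$ and $\mathrm P[\boldsymbol\phi_j\xi_j]=\boldsymbol 0$. Each observation has at most $2k$ nonzero $\xi_j$, and each is bounded by $C(1+|\epsilon|)$.

If $\mathbb E|X|^p\le p!\,\nu B^{p-2}$ for all $p\ge2$, Bernstein's inequality gives $|(\mathbb P_n-\mathrm P)X|\le C(\sqrt{\nu\ell_n}+B\ell_n)$ with probability at least $1-n^{-4}$. We apply it entrywise as follows, omitting constant factors and using (10).

| Variable | $(\nu,B)$ | Deviation |
|---|---|---|
| $\boldsymbol D_j\boldsymbol\phi_j^T$ and $\boldsymbol\phi_j\xi_j$ | $(\pi_j,1)$ | $\sqrt{\pi_j\ell_n}$ |
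| $\boldsymbol D_j\psi_j$ | $(\pi_j/h,1/h)$ | $\sqrt{\pi_j}\,\sigma_h$ |
| $\psi\,\Xi_{\mathcal J}$ and $A_l\boldsymbol u_Q\boldsymbol u_Q^T/h$ | $(1/h,1/h)$ | $\sigma_h$ |
| $Z$ and $\sum_{j\in\mathcal J}\boldsymbol\alpha_j(\psi)^T\boldsymbol\phi_j\xi_j$ | $(1,1)$ | $\sqrt{\ell_n}$ |

There are $O(n^2)$ variables, so all these bounds hold together with probability at least $1-1/n$. We work on this event.

Since $\|\boldsymbol M_j^{-1}\|\|\widehat{\boldsymbol M}_j-\boldsymbol M_j\|\le C\zeta_n$, we have $\|\widehat{\boldsymbol M}_j^{-1}\|\le Cb^{1-k}/\pi_j$. Therefore
$$|\widehat{\boldsymbol\alpha}_j(\psi)-\boldsymbol\alpha_j(\psi)|=|\widehat{\boldsymbol M}_j^{-1}\mathbb P_n[\boldsymbol D_j\psi_j]|\le Cb^{1-k}\pi_j^{-1/2}\sigma_h\le C\zeta_n .$$

By (3), we may replace $D_jZ$ by $\xi_j$ in the definition of $\Gamma_{\mathcal J}$. This gives the exact identity
$$\Gamma_{\mathcal J}(\psi)=\sum_{j\in\mathcal J}\mathbb P_n[\psi_j\xi_j]-\sum_{j\in\mathcal J}\{\widehat{\boldsymbol\alpha}_j(\psi)-\boldsymbol\alpha_j(\psi)\}^T\mathbb P_n[\boldsymbol\phi_j\xi_j].$$
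The second sum has at most $1/b$ terms, each $O(b^{1-k}\sigma_h\sqrt{\ell_n})$, so it is $o(R_n)$ by (10). After centering, the first sum is $(\mathbb P_n-\mathrm P)[\psi\,\Xi_{\mathcal J}]+O(\sqrt{\ell_n})$. By (2) and (7), its mean is
$$\sum_{j\in\mathcal J}\mathrm P[D_j\bar\psi_j(V)\eta]=O(\tau b^k)=O(R_n+\tau\delta^k).\qquad∎$$

### B.4 Completion of the Proof

Take $h=h_n$ and remain on the event above.

*The weights.* We have $\mathrm PA_l\ge\rho/C_0$. Given $A_l=1$, the density of $T$ on $I_l$ is at least $1/L$. The smallest eigenvalue of $\widehat{\boldsymbol\Sigma}_Q$ is thus at least $\mathrm PA_l/C_0$ for large $n$. Hence $\widehat w_{l,t}$ is a combination of $q+1$ basic functions with coefficients at most $C_0/\mathrm PA_l$. By linearity, the bounds of Lemmas 2 and 3 apply to it.

Least squares reproduces polynomials of degree $q$. So $\mathbb P_n[A_l\widehat w_{l,t}]=1$ and $\mathbb P_n[A_l\widehat w_{l,t}m]=m(t)+O(h^\beta)$. Uniformly in $t\in I_l$, it follows that
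$$\widehat m_l(t;m)=\mathbb P_n[A_l\widehat w_{l,t}m]+\Gamma_{\mathcal J_l}(\widehat w_{l,t})=m(t)+O(R_n+\tau\delta^k).\tag{11}$$
By (3), adding a constant to $g$ adds the same constant to $\widehat m_l(t;g)$ and leaves $\Phi g$ unchanged. With $m_0=m-m(t_0)$, we obtain
$$\|\Phi m_0-m_0\|_\infty\le C(R_n+\tau\delta^k).\tag{12}$$

*Contraction.* Let $\psi=\widehat w_{l,t}-\widehat w_{l,t_{l-1}}$, regarded as a fixed function when taking expectations. On $[v_l-a,v_l+a]$, the derivatives of $\bar\psi$ of orders $0$ to $k$ are at most $C_0/\mathrm PA_l$.

Since $\mathbb P_n[A_l\psi]=0$, the third row of the table gives $\mathbb E[\bar\psi(V)|A_l=1]=O(R_n)$. For $j\in\mathcal J_l$, we have $|V-x_j|\le2\rho+b$ on $\{A_l=1\}$. Therefore
$$|\bar\psi(x_j)|\le C_0(\rho+b)/\mathrm PA_l+CR_n .$$
Sum (8) over $j\in\mathcal J_l$, and pass to empirical quantities using Lemma 3 and $\sum_j\sqrt{\pi_j\ell_n}\le\sqrt{\ell_n/b}\le\zeta_n$. This gives
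$$\sum_{j\in\mathcal J_l}\sum_r|\widehat\alpha_{j,r}(\psi)|\,\mathbb P_n[D_j\phi_{j,r}]\le C_0\Big(\rho+\frac1\lambda\Big)+C(b+\zeta_n).$$
Because $\phi_{j,r}\ge0$, the Lipschitz constant of $\Phi$ in $\|\cdot\|_\infty$ is at most $N$ times the right side. Choose $\rho$ and $\lambda$ so that $NC_0(\rho+1/\lambda)\le1/4$. Then choose $\delta_0$ and $n_0$ so that $NC(b+\zeta_n)\le1/4$. The map $\Phi$ is now a contraction with constant $1/2$. Its unique fixed point satisfies, by (12),
$$\|\widehat g-m_0\|_\infty\le2\|\Phi m_0-m_0\|_\infty\le C(R_n+\tau\delta^k).$$

*The level.* The $\widehat{\boldsymbol\alpha}_j(1)$ are bounded, so $|\mathcal L(\widehat g)-\mathcal L(m_0)|\le C\|\widehat g-m_0\|_\infty$. With $\mathcal J$ the set of all strata, (3) and Lemma 3 give
$$\mathcal L(m_0)=m(t_0)+\mathbb P_nZ-\Gamma_{\mathcal J}(1)=m(t_0)+O(R_n+\tau\delta^k).$$
Substituting into (5) proves the bound. When $k=1$, Lemma 1 is trivial and $s_j$ plays no role, so A4 is not used. ∎

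## C Proof of Theorem 2

It suffices to prove each of the two terms separately.

### C.1 The Term $R_n$

Take $V=\widehat V$ uniform and observed, $\eta=0$, $\epsilon\sim\mathcal N(0,1)$, and either treatment noise. Let $m$ be zero or one of order $1/h_n$ disjoint smooth bumps of width $h_n$ and height $c_1R_n$. The Kullback–Leibler divergence of each sample law from that under $m=0$ is at most $Cc_1^2nh_nR_n^2=Cc_1^2\log n$. For small $c_1$, Fano's inequality gives the claim.

In the remaining constructions, $\delta>0$ and $Y\in\{-1,1\}$ has conditional mean $m(T)+\eta$. The observed law is then determined by the law of $(T,\boldsymbol S)$ and by $\mathbb E[Y|T,\boldsymbol S]$.

### C.2 The Term $\tau\delta^k$

Divide $[0,1]$ into $K=\lceil1/\delta\rceil$ equal bins, and let $\widehat V$ be the midpoint of the bin containing $V$. For now, $\widehat V$ is the only observed covariate. For a small constant $c_1$, put
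$$z(v)=\cos(2\pi Kv),\qquad g(t)=\cos(2\pi t/\omega),\qquad \vartheta=c_1K^{-k},\qquad m_1=\tau\vartheta g/8 .$$

*Model 0.* Let $V$ be uniform, $m=0$, $\eta=\tau z(V)/4$, and
$$p(t|v)=\omega^{-1}\{1+\vartheta z(v)g(t)\},\qquad v\le t\le v+\omega .$$
To check A2(a), let $G_0(v,y,e)$ be the $e$-quantile of the density $\{1+yg(t)\}/\omega$ on $[v,v+\omega]$. It is smooth for $v,e\in[0,1]$ and $|y|\le1/2$, and $G_0(v,0,e)=v+\omega e$. The derivatives of $\vartheta z$ up to order $k$ are $O(c_1)$. So $G(v,e)=G_0(v,\vartheta z(v),e)$, with $E$ uniform on $[0,1]$, satisfies A2(a) for small $c_1$. The supports are those of the uniform model, and A3 and A4 follow.

*Model 1.* For a bin $B$ and $t\in\mathbb R$, define
$$\Pi(t)=\int_{B\cap(-\infty,t]}\{1+\vartheta z(v)g(t)\}\,dv,$$
$$H(t)=\int_{B\cap(-\infty,t]}\Big\{\frac{\tau z(v)}4-m_1(t)\Big\}\{1+\vartheta z(v)g(t)\}\,dv .$$
Both vanish to the left of $B$. Since $\int_Bz=0$ and $\int_Bz^2=1/(2K)$, we have $\Pi=1/K$ and $H=0$ to the right of $B$. On $B$, we have $\Pi'=1+O(\vartheta)$ and $H'=\tau z/4+O(\tau\vartheta)$.

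Let $V$ have density $\Pi'$ on each bin. Set $T=V+E$ with $E\sim\mathrm{Uniform}[0,\omega]$, $m=m_1$, and $\eta=H'(V)/\Pi'(V)$. For small $c_1$ we have $|\eta|\le\tau/2$ and $\mathbb E\eta=0$, and A1–A4 hold.

*Equivalence.* In both models,
$$\mathrm P(V\in B,\ T\in dt)=\omega^{-1}\{\Pi(t)-\Pi(t-\omega)\}\,dt,$$
$$\mathbb E[Y-m_1(T);\ V\in B,\ T\in dt]=\omega^{-1}\{H(t)-H(t-\omega)\}\,dt .$$
In Model 0 this follows from the $\omega$-periodicity of $g$. In Model 1 it follows by integrating $\Pi'$ and $H'$ over $[t-\omega,t]$. The laws of $(Y,T,\widehat V)$ therefore coincide, while the curves differ by $\|m_1\|_\infty\ge c\tau\delta^k$.

*Removing the hidden confounder.* Let $\boldsymbol S=(\widehat V,X,X')$ have independent components, uniform on the midpoints, on $\{1,\dots,4n^2\}$, and on $[0,1]$. This triple can be encoded in one real coordinate. For $\boldsymbol y\in[0,1]^{4n^2}$, define $V$ as the quantile of order $(X'+y_X)\bmod1$ of its conditional law given $\widehat V$ in the relevant model. Every $\boldsymbol y$ gives a model satisfying A1–A4 with $U$ absent.

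Draw $\boldsymbol y$ uniformly. When $X_1,\dots,X_n$ are distinct, the quantile orders are i.i.d. uniform given the covariates, so the two mixtures agree. A tie has probability at most $1/8$. The mixtures are thus within total variation $1/8$, and Le Cam's two-point bound proves (a).

### C.3 The Term $\tau\delta$

Let $(X,u)\in[\delta,1-\delta]\times\{-1,1\}$ have joint density proportional to $e^{\delta ux}$. Put $\widehat V=X$, $V=X+\delta u$, and $T=V+E$ with $E\sim\mathcal N(0,1)$. As a function of $u$,
$$\exp\{\delta ux-(t-x-\delta u)^2/2\}\propto e^{\delta ut}.$$
Hence $\mathbb E[u|X,T]=\tanh(\delta T)$. The outcome means $\tau u/2$ and $\tau\tanh(\delta T)/2$ therefore produce the same law of $(Y,T,X)$. In the first model, $m$ is constant and $\eta=\tau(u-\mathbb Eu)/2$. In the second, $\eta=0$ and $m(t_N)-m(t_0)\ge c\tau\delta$.

We now make $u$ a function of the covariates. Let $K=\lceil(4n^2)^{1/(d-1)}\rceil$. Place $K^{d-1}$ cubes of side $1/(2K)$ at the centers of the cells of the regular grid on $[0,1]^{d-1}$, and attach a sign to each cube. Let $\boldsymbol S=(X,\boldsymbol S')$, where $\boldsymbol S'$ is uniform on the cubes and $u$ is the sign of its cube. Given $\boldsymbol S'$, let $X$ have density proportional to $e^{\delta ux}$ on $[\delta,1-\delta]$.

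Draw the signs independently from the marginal law of $u$, which gives each sign probability at least $1/3$. When the observations occupy distinct cubes, the pairs $(X_i,u_i)$ are i.i.d. from the original law, so the two mixtures agree. They are again within total variation $1/8$.

By Chebyshev's inequality, each sign occupies at least a quarter of the cubes with probability $1-O(n^{-2})$. On this event, the density of $V$ is bounded above and below on $[0,1-2\delta]\cup[2\delta,1]=[0,1]$, and A0–A3 hold. Conditioning the prior on this event leaves the total variation below $1/2$ for large $n$. Le Cam's bound, applied to $m(t_N)-m(t_0)$, proves (b). ∎

## D Proof of Corollary 1

(a) Use half of the sample to build a pilot. Partition $[0,1]^d$ into cubes of side $r\asymp\ell_n^{1/(2\gamma+d)}$. On each cube, let $\widehat f$ be the average of the $T_i$ over the concentric cube of side $3r$, clipped to $[0,1]$, or zero if there are no such observations.

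If the small cube meets the support, the large one has probability at least $r^d/L$. Chernoff's bound for the counts and Hoeffding's inequality for the noise give, with probability at least $1-1/n$,
$$\sup_{\mathrm{supp}(\boldsymbol S)}|\widehat f-f|\le C\big(r^\gamma+\sqrt{\ell_n/r^d}\big)\le C\ell_n^{\gamma/(2\gamma+d)}=:\delta .$$
The condition on $k$ gives $\delta^k\le C\sqrt{\ell_n}\le CR_n$. Apply Theorem 1 to the other half of the sample, conditionally on the first.

(b) Use the construction of Section C.3 with $\tau=1$ and $\delta=K^{-\gamma}/4$. Distinct cubes are at least $1/(2K)$ apart, so $f(\boldsymbol S)=X+\delta u$ is $\gamma$-Hölder on the support with constant $2$. The density of $\boldsymbol S$ is bounded below on its support. That support fills a fraction, bounded below in terms of $d$, of every ball of radius at most one centered in it. The hypotheses therefore hold for large $L$, and the lower bound is of order $\delta\asymp n^{-2\gamma/(d-1)}$. ∎

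## E Proof of Theorem 3

We use Proposition 2.1, Corollary 4.2, and Lemma A.1 of Chernozhukov et al. (2017) in the following form. Let $\boldsymbol X_i\in\mathbb R^p$ be i.i.d. and centered, and let $B\ge1$. Suppose that each coordinate $X$ satisfies
$$\mathbb EX^2\ge c,\qquad \mathbb E|X|^3\le B,\qquad \mathbb EX^4\le B^2,\qquad \mathbb Ee^{|X|/B}\le2 .$$
Let $\boldsymbol N$ be centered Gaussian with the same covariance. Uniformly over rectangles, the law of $n^{-1/2}\sum_i\boldsymbol X_i$ is within $C\{B^2\log^7(pn)/n\}^{1/6}$ of that of $\boldsymbol N$. With probability at least $1-1/n$, the same holds for the conditional law of $n^{-1/2}\sum_ie_i(\boldsymbol X_i-\bar{\boldsymbol X})$. Moreover, $\max_j|N_j|$ falls in any interval of length $\varepsilon$ with probability at most $C\varepsilon\sqrt{\log p}$.

Put $\varepsilon_n=(n\hbar\log n)^{-1/2}$, so that $R_n/\varepsilon_n=(\log n)^{-1/2}\to0$. Let $w_{l,t}$ be $\widehat w_{l,t}$ with the population Gram matrix, and set $X_t=w_{l,t}(T)\,\Xi_{\mathcal J_l}$. All bounds below are uniform over the class.

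*Linearization.* By Theorem 1 and the boundedness of $\widehat{\boldsymbol\alpha}_j(\widehat w_{l,t})$, replacing $\widehat m$ by $m$ in (4) costs $O_P(R_n)$. Replacing the empirical Gram matrix by its mean in the leading term of Lemma 3 costs $O_P(\sigma_\hbar^2)=o_P(R_n)$. The first equality in (11) and Lemma 3 with $h=\hbar$ thus give
$$\sup_t|\widetilde m(t)-m(t)-(\mathbb P_n-\mathrm P)X_t|=O_P(R_n)=o_P(\varepsilon_n).$$

*Discretization.* On each cell, $(\mathbb P_n-\mathrm P)X_t$ and the bootstrap process are polynomials of degree $q$ in $t$. By Markov's inequality for polynomials, restricting to $n$ equally spaced points per cell changes their suprema by a factor $1+O(1/n)$. The resulting grid has $O(n^2)$ points.

*Estimated scores.* We have
$$\widehat{\boldsymbol c}_j-\boldsymbol c_j=\widehat{\boldsymbol M}_j^{-T}\big\{\mathbb P_n[\boldsymbol\phi_j\xi_j]+\mathbb P_n[D_j\boldsymbol\phi_j(m-\widehat m)]\big\}=O_P(\zeta_n)$$
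uniformly in $j$. Also $\max_i|\epsilon_i|=O_P(\log n)$. Hence $\widehat w_{l,t}(T_i)\widehat\Xi_{l,i}-X_{t,i}$ is $O_P(\zeta_n\hbar^{-1}\log n)$ uniformly in $i$ and $t$.

This difference vanishes unless $T_i$ is in the cell of $t$ and unit $i$ is in a companion of a stratum in $\mathcal J_l$. By A3 and Bernstein's inequality, there are $O_P(n\hbar)$ such units, uniformly over cells. The Gaussian maximal inequality then shows that replacing the estimated scores by $X_{t,i}$ changes the bootstrap maximum by $O_P(\zeta_n\sigma_\hbar\log n)=o_P(\varepsilon_n)$. Since $\sup_t|\mathbb P_nX_t|=O_P(1)$, centering the scores costs $O_P(n^{-1/2})=o_P(\varepsilon_n)$.

*Gaussian approximation.* We have $\mathrm P[A_lw_{l,t}]=1$, and $A_lw_{l,t}$ is supported on an event of probability $O(\hbar)$. By Cauchy–Schwarz,
$$\mathrm{Var}(X_t)\ge\mathbb E\,\mathrm{Var}(X_t|\boldsymbol W,E)\ge L^{-1}\mathrm P[A_lw_{l,t}^2]\ge c/\hbar .$$
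Together with the moment bounds in the proof of Lemma 3, this shows that $\sqrt\hbar\,(X_t-\mathrm PX_t)$, for $t$ in the grid, satisfies the cited conditions with $B=C\hbar^{-1/2}$. Since $n\hbar$ grows polynomially, both Gaussian approximation errors tend to zero.

After multiplication by $\sqrt{n\hbar}$, all remainders above are $o_P(1/\sqrt{\log n})$, so they are negligible by anti-concentration. The law of $\|\widetilde m-m\|_\infty$ and the conditional law of the bootstrap supremum are therefore both approximated by that of the same Gaussian maximum, which gives coverage tending to $1-\alpha$. Finally, $\max_j|N_j|=O_P(\sqrt{\log n})$, so $z^*_{1-\alpha}=O_P(\sigma_\hbar)=O_P(R_n\log^{3/2}n)$. ∎
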